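\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\PRED}{\mathrm{PRED}}
\newcommand{\DES}{\mathrm{DES}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Identifiability of the minimum-trace directed acyclic graph in nonlinear and non-Gaussian models under weakly increasing error brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the true directed acyclic graph (DAG) of an additive noise model with arbitrary mechanisms is the unique minimum-trace DAG when its error laws have weakly increasing \emph{brackets}. A bracket is an interval around the error variance, defined by an information inequality in one variable. For a Gaussian law the variance itself is a one-point bracket, so the theorem of Chang and Kim (2025) on weakly increasing error variances is the linear Gaussian case. The condition is also necessary: whenever it fails, there is a model, obtained by replicating nodes and keeping their error laws, in which a wrong ordering has smaller trace. For arbitrary laws, we determine the condition within a factor of two from the sub-Gaussian variance proxy of each parent error and the capacity per unit energy of each child error. These two constants determine it exactly on graphs of depth one. For Gaussian errors we also give an explicit trace gap, which allows the variances to decrease along edges.
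\end{abstract}

\noindent\textit{Keywords:} Additive noise model; Causal discovery; Directed acyclic graph; Identifiability; Least squares; Mutual information.

\section{Introduction}

We study the recovery of a directed acyclic graph (DAG) from the joint law of its variables. Conditional independence determines the graph only up to Markov equivalence, so full recovery needs further assumptions. One well-studied choice constrains the error variances. It goes back to the equal-variance theorem of \citet{peters2014} and has been developed in two directions.

The first is recursive: a source or a sink is located by comparing conditional variances, and the step is repeated \citep{ghoshal2018,chen2019}. This approach extends to unequal variances, nonlinear mechanisms and other losses \citep{park2020,gao2020,shah2026}. The second minimizes a single score, the sum of all residual variances, whose minimizer is the minimum-trace DAG \citep{loh2014,aragam2019}. This score underlies Bayesian order-based inference \citep{chang2024} and nonparametric least-squares structure learning \citep{zheng2020}, but its theory is largely confined to linear models. \citet{changkim2025} showed that in a linear Gaussian model the minimum-trace DAG is the true one if the error variances weakly increase along a causal ordering. \citet{rajendran2021} asked whether the true DAG remains a global minimizer in nonlinear additive noise models, and reported experiments suggesting that it does.

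This paper determines which error laws make the true DAG the minimizer for all mechanisms. We attach to each law a family of intervals, called brackets, each containing its variance. If brackets can be chosen so that the bracket of every parent lies weakly below that of its child, then the true DAG is the unique minimum-trace DAG (Theorem~\ref{thm:main}). This removes both linearity and Gaussianity from the theorem of \citet{changkim2025}. If no such choice exists, the score fails in some model with the same error laws and the same pattern of edges (Theorem~\ref{thm:converse}). The positive result shows that, under any ordering, the information that nodes gain from their descendants is covered by information lost further downstream. The converse uses source and channel codes as mechanisms.

The condition can be checked from classical constants of the error laws (Proposition~\ref{prop:brackets}), and it holds for many non-Gaussian models. We also strengthen the result within the Gaussian setting. Theorem~\ref{thm:gap} gives an explicit lower bound on the trace gap, which earlier sample-level results assume, and it remains valid when variances decrease. All our statements concern the population score. We do not study hill climbing.

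\section{Model identifiability under weakly increasing error brackets}

\subsection{Preliminary}

Let $G^*$ be a DAG on $[p]=\{1,\dots,p\}$. Write $\PA_j$ for the parents and $\DES_j$ for the descendants of $j$ in $G^*$, with $j\notin\DES_j$. A set of nodes is \emph{ancestral} if it contains the parents of each of its members. For an ordering $\sigma$ of $[p]$, let $\PRED_j(\sigma)$ be the set of nodes placed before $j$. The ordering is \emph{causal} if $\PA_j\subseteq\PRED_j(\sigma)$ for all $j$, and $[\sigma^*]$ is the set of causal orderings. We write $I$ for mutual information, $h$ for differential entropy and $\KL$ for Kullback--Leibler divergence. Logarithms are natural, and $0\cdot\infty=0$.

We work with the additive noise model
\begin{equation}\label{eq:model}
X_j=F_j+\eps_j,\qquad F_j=f_j(X_{\PA_j}),\qquad j\in[p].
\end{equation}
The errors are independent, and $\eps_j$ has law $\mu_j$ with mean zero and variance $\omega_j\in(0,\infty)$. The mechanisms $f_j$ are arbitrary measurable functions with $\E F_j^2<\infty$. The model is \emph{minimal} if no $F_j$ is almost surely a function of a proper subset of the parents of $j$. In a linear Gaussian model this says that all edge weights are nonzero.

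For an ordering $\sigma$ and a DAG $G$ on $[p]$, define
\[
\omega_j^\sigma=\E\,\Var(X_j\mid X_{\PRED_j(\sigma)}),\qquad
L(G)=\sum_{j=1}^p\E\,\Var(X_j\mid X_{\PA_j(G)}).
\]
Let $\Omega_\sigma$ and $\Omega^*$ be the diagonal matrices with entries $\omega_j^\sigma$ and $\omega_j$. Then $\min_G L(G)=\min_\sigma\tr(\Omega_\sigma)$ and $L(G^*)=\tr(\Omega^*)$. Also $\Omega_\sigma=\Omega^*$ for $\sigma\in[\sigma^*]$.

\subsection{The minimum-trace condition under weakly increasing error brackets}

\begin{definition}[Minimum-trace DAG]
A minimum-trace permutation is an ordering that minimizes $\tr(\Omega_\sigma)$. A minimum-trace DAG is a minimizer of $L$ that has no other minimizer as a subgraph.
\end{definition}

For linear Gaussian models this agrees with the definition in \citet{aragam2019} and \citet{changkim2025}. Outside that class, ordered variances are not enough.

\begin{example}\label{ex:uniform}
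Let $X_1=\eps_1$ have a symmetric density and put $m=\E|\eps_1|$. Let $X_2=a\mathbf 1\{X_1>0\}+\eps_2$, where $0<a<2$ and $\eps_2$ is uniform on $[-1,1]$. With probability $a/2$ the value of $X_2$ reveals the sign of $X_1$, and otherwise it is uninformative. For the reversed ordering $\sigma$,
\[
\tr(\Omega_\sigma)-\tr(\Omega^*)=\Var(F_2)-\Var\{\E(X_1\mid X_2)\}=a^2/4-am^2/2 .
\]
This is negative for $a<2m^2$. Thus the wrong ordering wins for small $a$, however small $\omega_1$ is.
\end{example}

We therefore replace the variance by an interval. Let $\mu$ be a law with mean zero and variance $\omega\in(0,\infty)$. A \emph{test} for $\mu$ is a triple $(\eps,U,W)$ of square-integrable real random variables such that $\eps\sim\mu$ is independent of $U$. The variable $W$ may depend on both. We always write $Y=U+\eps$.

\begin{definition}[Bracket]
A pair $(c,C)\in[0,\infty)\times(0,\infty]$ is a bracket of $\mu$ if every test satisfies
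\begin{equation}\label{eq:bracket}
\E(Y-W)^2+2C\,I(Y;W)\ \ge\ \omega+2c\,I(U;Y).
\end{equation}
Laws $\mu_1,\dots,\mu_p$ have \emph{weakly increasing brackets} along a DAG $G$ if each $\mu_j$ has a bracket $(c_j,C_j)$ such that $C_i\le c_j$ for every edge $i\to j$ of $G$.
\end{definition}

One may think of $U$ as the signal from the parents and of $W$ as a prediction of $Y$. Each unit of information that $Y$ carries about $U$ then costs at least $2c$ in squared error, and each unit of side information about $Y$ saves at most $2C$. The definition involves one error law at a time, and no mechanism. Proposition~\ref{prop:brackets} below shows that every bracket satisfies $c\le\omega\le C$, and that $(\omega,\omega)$ is a bracket of $\mathrm N(0,\omega)$.

\begin{theorem}\label{thm:main}
In model~\eqref{eq:model}, suppose that the error laws have weakly increasing brackets along $G^*$. Then every $\sigma\in[\sigma^*]$ is a minimum-trace permutation. If the model is minimal, there is no other minimum-trace permutation, and $G^*$ is the unique minimum-trace DAG.
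\end{theorem}
\begin{proof}
See Section~\ref{app:main}.
\end{proof}

Theorem~1 of \citet{changkim2025} follows by taking linear $f_j$, Gaussian $\mu_j$ and $c_j=C_j=\omega_j$. The result also covers regression over any function class that contains the true mechanisms, since such a restriction leaves $L(G^*)$ unchanged and cannot lower any other score.

To state the converse, fix a DAG $G$ on $[p]$ and laws $\mu=(\mu_1,\dots,\mu_p)$. A model of the form~\eqref{eq:model}, on any finite number of nodes, is \emph{built on} $(G,\mu)$ if its nodes can be labeled by elements of $[p]$ so that two conditions hold. First, every node labeled $j$ has error law $\mu_j$. Second, every edge runs from a label $i$ to a label $j$ with $i\to j$ in $G$.

\begin{theorem}\label{thm:converse}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The laws $\mu_1,\dots,\mu_p$ have weakly increasing brackets along $G$.
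\item[(ii)] In every minimal model built on $(G,\mu)$, the true DAG is the unique minimum-trace DAG.
\end{enumerate}
If (i) fails, there is a minimal model built on $(G,\mu)$, with bounded mechanisms, in which $\tr(\Omega_\sigma)<\tr(\Omega^*)$ for some ordering $\sigma$.
\end{theorem}
\begin{proof}
See Section~\ref{app:converse}.
\end{proof}

The counterexample may use many copies of each node. Theorem~\ref{thm:converse} thus characterizes the guarantees that hold for all mechanisms and all sizes. A particular model can be identified without satisfying (i), as Section~\ref{sec:gap} shows.

\begin{remark}[On earlier results]
Weakly increasing brackets imply weakly increasing variances, under which the recursive method of \citet{park2020} already finds a causal ordering. The new conclusion, as in \citet{changkim2025}, is global optimality of the trace. For Gaussian errors, \citet{buhlmann2014} showed that causal orderings minimize $\sum_j\log\omega_j^\sigma$ in nonlinear additive models. With equal variances, the trace inequality then follows from the inequality of arithmetic and geometric means. \citet{schultheiss2023} showed that this logarithmic score can fail for non-Gaussian errors.

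\citet{dallakyan2024} assume that $(\omega_j)$ is weakly majorized by every $(\omega_j^\sigma)$, which includes the trace inequality. Theorem~4.1 of their preprint derives this assumption from the conditions of \citet{park2020}. That implication cannot hold for all error laws, because Example~\ref{ex:uniform} satisfies Park's conditions when $\omega_1\le\omega_2$.
\end{remark}

\subsection{Explicit brackets}

For $\eps\sim\mu$, let $\mu^a$ be the law of $\eps+a$, and define
\[
r(\mu)=\inf_{a\ne0}\frac{a^2}{2\,\KL(\mu^a\,\|\,\mu)},\qquad
s(\mu)=\sup_{t\ne0}\frac{2\log\E e^{t\eps}}{t^2}.
\]
The constant $s(\mu)$ is the sub-Gaussian variance proxy. The constant $1/\{2r(\mu)\}$ is the capacity per unit energy of the channel with additive noise $\mu$ \citep{verdu1990}.

\begin{proposition}\label{prop:brackets}
Let $\mu$ have mean zero and variance $\omega\in(0,\infty)$. Write $r=r(\mu)$ and $s=s(\mu)$.
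\begin{enumerate}
\item[(a)] We have $r\le\omega\le s$, and $r=\omega$ if and only if $\mu$ is Gaussian.
\item[(b)] The pair $(c,\infty)$ is a bracket if and only if $c\le r$, and $(0,C)$ is a bracket if and only if $C\ge s$. Hence every bracket satisfies $c\le r\le s\le C$.
\item[(c)] If $0<c\le r$, $s<\infty$ and $n=\lfloor s/c\rfloor$, then $(c,(1+1/n)s)$ is a bracket. Together with (b), this shows that $(r,2s)$ is a bracket of every law.
\item[(d)] If $\mu$ has density $e^{-V}$, where $V$ is twice continuously differentiable and $1/C\le V''\le1/c$ with $0<c\le C<\infty$, then $(c,C)$ is a bracket.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{app:brackets}.
\end{proof}

Part (b) restates known facts. Its first half is the formula of \citet{verdu1990}. Its second half rests on the entropy characterization of sub-Gaussian laws \citep{bobkov1999}; see \citet{wang2026} for the link with the rate--distortion function at zero rate. Parts (c) and (d) control both ends at once, as is needed at a node that has both parents and children.

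\begin{corollary}[Gaussian errors]\label{cor:gauss}
For Gaussian laws, statement (ii) of Theorem~\ref{thm:converse} holds if and only if $\omega_i\le\omega_j$ for every edge $i\to j$ of $G$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:brackets}(d), $(\omega_j,\omega_j)$ is a bracket. By (a) and (b), every bracket contains $\omega_j$.
\end{proof}

\begin{corollary}[Arbitrary errors]\label{cor:general}
For statement (ii) of Theorem~\ref{thm:converse}, it is necessary that $s(\mu_i)\le r(\mu_j)$ on every edge $i\to j$. It is sufficient that this inequality hold on every edge leaving a source and that $2s(\mu_i)\le r(\mu_j)$ on every other edge. In particular, the necessary condition is also sufficient if $G$ has no directed path with two edges.
\end{corollary}
\begin{proof}
Necessity follows from $s(\mu_i)\le C_i\le c_j\le r(\mu_j)$. For sufficiency, use the bracket $(0,s)$ at sources and $(r,2s)$ elsewhere.
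\end{proof}

We do not claim that the factor two is optimal. Close to the Gaussian law, part (d) is much more precise.

\begin{example}
Let every error be a multiple of a variable with law $\frac12\mathrm N(-\theta,1)+\frac12\mathrm N(\theta,1)$, where $0<\theta<1$. For this law, $V(x)=x^2/2-\log\cosh(\theta x)$ up to a constant, so $1-\theta^2\le V''\le1$. Hence $(1,1/(1-\theta^2))$ is a bracket and $r\ge1$. Since $\KL(\mu^a\|\mu)\sim a^2/2$ as $a\to\infty$, we have $r=1$. Since $\E e^{t\eps}=e^{t^2/2}\cosh(\theta t)$, we have $s=1+\theta^2$. Brackets scale with the variance. Therefore, on any DAG, statement (ii) holds if $\omega_j/\omega_i\ge1/(1-\theta^2)$ on every edge, and it fails if $\omega_j/\omega_i<1+\theta^2$ on some edge. The two thresholds differ by $\theta^4/(1-\theta^2)$.
\end{example}

\begin{example}
Suppose that every edge runs from a source with uniform error to a sink with Laplace error. A uniform law has $s=\omega$. A Laplace law of scale $b$ has $\KL(\mu^a\|\mu)=|a|/b+e^{-|a|/b}-1$, so $r=b^2=\omega/2$. The exact condition is therefore $\omega_j\ge2\omega_i$ on every edge. If the two families are exchanged, no variance ratio suffices, because a Laplace law has $s=\infty$.
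\end{example}

\section{The trace gap under Gaussian errors}\label{sec:gap}

Once the strength of the mechanisms is taken into account, the variances need not increase. For a node $k$ with at least one parent, define
\[
b_k=\min\{\E\,\Var(F_k\mid X_A):\ A\text{ ancestral},\ \PA_k\not\subseteq A\}.
\]
In a minimal model with Gaussian errors, $b_k>0$. If $F_k=\sum_iB_{ik}X_i$ is linear, then $b_k\ge\min_{i\in\PA_k}B_{ik}^2\omega_i$. Both facts are verified in Section~\ref{app:gap}. For $\lambda,x>0$, put $d(\lambda,x)=\lambda\log(\lambda/x)-\lambda+x\ge0$.

\begin{theorem}\label{thm:gap}
Consider a minimal model~\eqref{eq:model} with at least one edge and Gaussian errors of arbitrary variances. Let $\lambda_1,\dots,\lambda_p>0$ satisfy $\lambda_i\le\lambda_k\le\omega_k+b_k$ for every edge $i\to k$. Then every $\sigma\notin[\sigma^*]$ satisfies
\[
\tr(\Omega_\sigma)-\tr(\Omega^*)\ \ge\ \gamma:=\min_{k:\,\PA_k\ne\emptyset}d(\lambda_k,\omega_k+b_k)-\sum_{j=1}^pd(\lambda_j,\omega_j).
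\]
If $\gamma>0$, then $G^*$ is the unique minimum-trace DAG.
\end{theorem}
\begin{proof}
See Section~\ref{app:gap}.
\end{proof}

For weakly increasing variances, the choice $\lambda_j=\omega_j$ gives
\[
\gamma=\min_k\{b_k-\omega_k\log(1+b_k/\omega_k)\}>0.
\]
This bound involves neither the dimension nor a condition number. It supplies the value $\gamma/\tr(\Omega^*)$ for the relative gap assumed by \citet{changkim2025}. In general, the variances only have to be close, in the divergence $d$, to a weakly increasing vector. \citet[Theorem~9]{loh2014} prove a related robustness result for linear models, with a tolerance expressed through the unknown gap.

\begin{remark}[Exactness for two nodes]
Let $X_2=B_{12}X_1+\eps_2$, so that $b_2=B_{12}^2\omega_1$. The reversed ordering has excess trace $b_2(\omega_2+b_2-\omega_1)/(\omega_2+b_2)$. When this is positive, the choice $\lambda_1=\lambda_2=\omega_1\omega_2/(\omega_2+b_2)$ is admissible and makes $\gamma$ equal to it. For two nodes the theorem thus gives the exact identifiable region $\omega_1<\omega_2+B_{12}^2\omega_1$, which contains the region $\omega_1\le\omega_2$ strictly.
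\end{remark}

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Auxiliary results}

We use the chain rule, data processing and lower semicontinuity of $\KL$ on general spaces \citep{polyanskiy2025}. We also use the Donsker--Varadhan inequality $\int g\,d\nu\le\KL(\nu\|\mu)+\log\int e^g\,d\mu$. Applied to the conditional law of $\eps\sim\mu$ given a random vector $Z$, it yields
\begin{equation}\label{eq:dv}
\E g(\eps,Z)\le I(\eps;Z)+\E\log\int e^{g(x,Z)}\mu(dx)
\end{equation}
whenever $g(\eps,Z)$ is integrable. In the first two lemmas, $r$, $s$ and $\omega$ refer to one law $\mu$.

\begin{lemma}\label{lem:channel}
If $r>0$, every test satisfies $2r\,I(U;Y)\le\Var(U)$. The inequality is strict if $\Var(U)>0$.
\end{lemma}
\begin{proof}
Let $m=\E U$ and let $P_Y$ be the law of $Y$. Then
\[
I(U;Y)+\KL(P_Y\|\mu^m)=\E\,\KL(\mu^U\|\mu^m)\le\Var(U)/(2r).
\]
If $\Var(U)>0$, then $P_Y\ne\mu^m$, because the two laws have different variances.
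\end{proof}

\begin{lemma}[Two-valued tests]\label{lem:binary}
(a) If $r<c<\infty$, there is a two-valued $U$ with $\Var(U)<2c\,I(U;Y)$.

(b) If $0<C<s$, there is a two-valued $W$ with $\E(\eps-W)^2+2C\,I(\eps;W)<\omega$.
\end{lemma}
\begin{proof}
(a) Choose $a$ with $a^2<2c\,\KL(\mu^a\|\mu)$. Let $U=a$ with probability $q$ and $U=0$ otherwise. Then $\Var(U)\le qa^2$ and $I(U;Y)\ge q\,\KL(\mu^a\,\|\,(1-q)\mu+q\mu^a)$. By lower semicontinuity, any small $q>0$ works.

(b) Choose $t$ and $R$ such that $z=\E(e^{t\eps}\mathbf 1\{|\eps|\le R\})$ satisfies $\log z>Ct^2/2$. Let $\nu$ have the bounded density $g(x)=e^{tx}\mathbf 1\{|x|\le R\}/z$ with respect to $\mu$, and let $m$ be its mean. Then
\[
\KL(\nu\|\mu)=tm-\log z<tm-Ct^2/2\le m^2/(2C).
\]
Given $\eps$, set $W=m$ with probability $qg(\eps)$ and $W=0$ otherwise. The law of $\eps$ given $W=m$ is $\nu$. Given $W=0$, its density with respect to $\mu$ is $(1-qg)/(1-q)=1+O(q)$, so its divergence from $\mu$ is $O(q^2)$. Hence $I(\eps;W)=q\,\KL(\nu\|\mu)+O(q^2)$, while $\E(\eps-W)^2=\omega-qm^2$. Take $q$ small.
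\end{proof}

For the rest of this subsection, consider model~\eqref{eq:model} under the assumption
\begin{equation}\label{eq:positive}
r(\mu_j)>0\quad\text{whenever }\PA_j\ne\emptyset .
\end{equation}
Fix an ordering $\sigma$, and set $P_j=\PRED_j(\sigma)$ and $T_j=P_j\setminus\DES_j$. Define
\[
u_j=I(X_j;X_{\PA_j}\mid X_{T_j}),\qquad v_j=I(X_j;X_{P_j}\mid X_{T_j}).
\]
Thus $u_j$ is the information lost through missing parents, and $v_j$ is the information gained from descendants placed before $j$.

Write $\iota_j(S)=I(X_j;X_S)$ for $j\notin S$. Let $K(S)$ be the divergence of the law of $X_S$ from the product of its marginals. For every ordering $\tau$, the chain rule gives
\begin{equation}\label{eq:chain}
K(S)=\sum_{j\in S}\iota_j(\PRED_j(\tau)\cap S).
\end{equation}
Taking $\tau$ causal shows that
\begin{equation}\label{eq:ancestral}
K(A)=\sum_{j\in A}\iota_j(\PA_j)\qquad\text{for ancestral }A.
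\end{equation}
Now $\iota_j(\PA_j)=I(F_j;F_j+\eps_j)$ is zero at a source and finite elsewhere, by Lemma~\ref{lem:channel}. So $K([p])<\infty$, and \eqref{eq:chain} shows that every $\iota_j(S)$ is finite. Since $\eps_j$ is independent of $(X_{T_j},X_{\PA_j})$,
\begin{equation}\label{eq:uv}
u_j=I(F_j;X_j\mid X_{T_j})=\iota_j(\PA_j)-\iota_j(T_j),\qquad v_j=\iota_j(P_j)-\iota_j(T_j).
\end{equation}

The next lemma refines the entropy argument in Lemma~4 of \citet{changkim2025}. That argument controls sums of the differences $u_j-v_j$. Here losses and gains must carry different weights.

\begin{lemma}[Information balance]\label{lem:balance}
Let $0\le c_j\le C_j\le\infty$ and $c_j<\infty$ for all $j$, and let $C_i\le c_j$ on every edge $i\to j$. Then $\sum_jC_jv_j\le\sum_jc_ju_j$.
\end{lemma}
\begin{proof}
Fix $t\ge0$ and let $A=\{j:c_j\le t\}$. This set is ancestral, because $c_i\le C_i\le c_j$ on every edge. By \eqref{eq:uv} and \eqref{eq:ancestral}, and then by \eqref{eq:chain} with $\tau=\sigma$,
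\[
\sum_{j\notin A}(u_j-v_j)=K([p])-K(A)-\sum_{j\notin A}\iota_j(P_j)
=\sum_{j\in A}\{\iota_j(P_j)-\iota_j(P_j\cap A)\}.
\]
Every term on the right is nonnegative. Suppose that $c_j\le t<C_j$. Each descendant $k$ of $j$ has $c_k\ge C_j>t$, so $P_j\cap A\subseteq T_j$, and the term of $j$ is at least $v_j$. Consequently
\[
\sum_{j:\,c_j>t}(u_j-v_j)\ \ge\sum_{j:\,c_j\le t<C_j}v_j .
\]
Integration over $t\in[0,\infty)$ gives $\sum_jc_j(u_j-v_j)\ge\sum_j(C_j-c_j)v_j$. Here $C_j=\infty$ is possible only if $j$ has no children, and then $v_j=0$. Rearranging proves the claim.
\end{proof}

\begin{lemma}\label{lem:node}
If $(c_j,C_j)$ is a bracket of $\mu_j$, then $\omega_j^\sigma+2C_jv_j\ge\omega_j+2c_ju_j$.
\end{lemma}
\begin{proof}
Put $W=\E(X_j\mid X_{P_j})$. For almost every $x$, the triple $(\eps_j,F_j,W)$ is a test for $\mu_j$ under its conditional law given $X_{T_j}=x$. Apply \eqref{eq:bracket} and average over $x$. The squared error averages to $\omega_j^\sigma$. The two informations average to $I(X_j;W\mid X_{T_j})\le v_j$ and $I(F_j;X_j\mid X_{T_j})=u_j$.
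\end{proof}

\begin{lemma}\label{lem:minimal}
Suppose that the model is minimal.
\begin{enumerate}
\item[(a)] If $j\notin S$ and $\PA_j\not\subseteq S$, then $\E\,\Var(F_j\mid X_S)>0$.
\item[(b)] If $\sigma\notin[\sigma^*]$, let $k$ be the first node of $\sigma$ with $\PA_k\not\subseteq P_k$. Then $P_k$ is ancestral, $T_k=P_k$, and $\omega_k^\sigma-\omega_k=\E\,\Var(F_k\mid X_{P_k})>0$.
\item[(c)] If the minimum-trace permutations are exactly the causal orderings, then $G^*$ is the unique minimum-trace DAG.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $r(\mu)>0$, then $\mu^a\ll\mu$ for all $a$, so all translates of $\mu$ have the same null sets. By \eqref{eq:positive} and induction along a causal ordering, the law of $X$ has the same null sets as a product probability measure $\Pi$. Suppose that $F_j=g(X_S)$ almost surely. Then $f_j(x_{\PA_j})=g(x_S)$ holds $\Pi$-almost everywhere. By Fubini's theorem, we may fix the coordinates in $S\setminus\PA_j$ and keep this identity. Thus $F_j$ is almost surely a function of $X_{S\cap\PA_j}$, contrary to minimality.

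(b) Each node before $k$ is preceded by its parents, so $P_k$ is ancestral. An ancestral set that omits $k$ contains no descendant of $k$. Hence $T_k=P_k$, and $\eps_k$ is independent of $(F_k,X_{P_k})$. This gives the identity, and (a) gives positivity.

(c) The minimum of $L$ is $\tr(\Omega^*)=L(G^*)$. Let $G$ be any minimizer, and let $\tau$ be a causal ordering of $G$. Then $\tr(\Omega_\tau)\le L(G)$, so $\tau\in[\sigma^*]$. Thus $\PA_j(G)$ contains no $G^*$-descendant of $j$, and
\[
0=L(G)-\tr(\Omega^*)=\sum_j\E\,\Var(F_j\mid X_{\PA_j(G)}).
\]
By (a), $G$ contains $G^*$. So $G^*$ is a minimizer contained in every minimizer.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:brackets}}\label{app:brackets}

\emph{Part (a).} Letting $t\to0$ gives $s\ge\omega$, and a Gaussian law has $r=\omega$. The rest is the Cram\'er--Rao argument. Assume $r>0$, and let $\phi$ be bounded with a bounded continuous derivative. The Donsker--Varadhan inequality with $g=\theta a\phi$ gives, as $a\to0$,
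\[
\frac{a^2}{2r}\ge\theta a\,\E\phi(\eps+a)-\log\E e^{\theta a\phi(\eps)}
=a^2\Big\{\theta\,\E\phi'(\eps)-\frac{\theta^2}{2}\Var\,\phi(\eps)\Big\}+o(a^2).
\]
Optimizing over $\theta$ yields $r\{\E\phi'(\eps)\}^2\le\Var\,\phi(\eps)$. Approximating $x$ by $R\tanh(x/R)$ extends this to $\phi(x)=x+\eta\psi(x)$, where $\psi$ is bounded with a bounded continuous derivative. The case $\eta=0$ gives $r\le\omega$. If $r=\omega$, the terms of first order in $\eta$ must agree, so $\E\{\eps\psi(\eps)\}=\omega\E\psi'(\eps)$. Taking $\psi(x)=\sin tx$ and $\psi(x)=\cos tx$ shows that the characteristic function $\chi$ of $\mu$ solves $\chi'(t)=-\omega t\chi(t)$. Hence $\mu$ is Gaussian.

\medskip\noindent
\emph{A reduction.} Inequality~\eqref{eq:bracket} depends only on the laws of $U$ and of $(Y,W)$. We may therefore assume that $W$ is conditionally independent of $U$ given $Y$. When $C<\infty$, we may also assume that $I(Y;W)<\infty$. Put $J_1=I(U;W)$ and $J_2=I(\eps;U,W)$. Since $\eps$ and $U$ are independent, $J_2=I(Y;W\mid U)$, and so
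\begin{equation}\label{eq:split}
I(Y;W)=J_1+J_2 .
\end{equation}
Let $\bar W=\E(W\mid U)$ and $\tilde W=W-\bar W$, and put $\beta_1=\E(U-\bar W)^2$ and $\beta_2=\E\tilde W^2$. Because $\E(\eps-\tilde W\mid U)=0$,
\[
\E(Y-W)^2=\omega+\beta_1+\beta_2-2\E(\eps\tilde W).
\]
Suppose that $s\le C<\infty$. Applying \eqref{eq:dv} with $Z=(U,W)$ and $g=\eps\tilde W/C$ gives $2\E(\eps\tilde W)\le2CJ_2+(s/C)\beta_2$. Therefore
\begin{equation}\label{eq:lower}
\E(Y-W)^2-\omega\ge\beta_1+(1-s/C)\beta_2-2CJ_2 .
\end{equation}

\medskip\noindent
\emph{Part (b).} If $C=\infty$, only tests with $W$ independent of $Y$ matter. Among these, the least squared error is $\omega+\Var(U)$. So $(c,\infty)$ is a bracket if and only if $\Var(U)\ge2c\,I(U;Y)$ for all $U$. By Lemmas~\ref{lem:channel} and~\ref{lem:binary}(a), this holds exactly when $c\le r$.

If $s\le C<\infty$, then \eqref{eq:split} and \eqref{eq:lower} show that $(0,C)$ is a bracket. If $C<s$, Lemma~\ref{lem:binary}(b) gives a violating test with $U=0$. Finally, a bracket remains a bracket when $c$ is decreased or $C$ is increased, which gives the last assertion.

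\medskip\noindent
\emph{Part (c).} By (a), $n\ge1$. Let $k=n+1$ and $C=sk/n$. Then $1-s/C=1/k$ and $C\ge ck$. Draw $W_1,\dots,W_k$, conditionally independent given $U$, from the conditional law of $W$ given $U$. Do this so that $(U,W_1,\dots,W_k)$ is independent of $\eps$. Conditional independence gives
\[
I(U;W_1,\dots,W_k)\le kJ_1,\qquad
\E\Big(U-\frac1k\sum_{i=1}^kW_i\Big)^2=\beta_1+\frac{\beta_2}{k}.
\]
Apply Lemma~\ref{lem:channel} conditionally on $W_1,\dots,W_k$. Since $c\le r$,
\[
2c\,I(U;Y)\le2c\,I(U;W_1,\dots,W_k)+2c\,I(U;Y\mid W_1,\dots,W_k)\le2CJ_1+\beta_1+\beta_2/k .
\]
Combining this with \eqref{eq:lower} and \eqref{eq:split} proves \eqref{eq:bracket}.

\medskip\noindent
\emph{Part (d).} The function $V$ has quadratic growth, $\mu$ has Gaussian tails, and $\E V'(\eps)=0$. The entropy $h(Y)$ is finite, as it lies between $h(\eps)=\E V(\eps)$ and the Gaussian entropy with the same variance. Put $D=U-W$, so that $Y-W=\eps+D$. Nonnegativity of $\KL$ gives $h(Y\mid W)\le\E V(Y-W)$, whence
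\[
I(U;Y)-I(Y;W)=h(Y\mid W)-h(\eps)\le\E\{V(\eps+D)-V(\eps)\}.
\]
With $\Phi(x)=x^2-2cV(x)$, it follows that
\[
\E(Y-W)^2-\omega-2c\{I(U;Y)-I(Y;W)\}\ge\E\{\Phi(\eps+D)-\Phi(\eps)\}.
\]
It remains to show that
\begin{equation}\label{eq:phi}
\E\{\Phi(\eps)-\Phi(\eps+D)\}\le2(C-c)\,I(Y;W).
\end{equation}
If $c=C$, then $\mu=\mathrm N(0,c)$ and $\Phi$ is constant, so \eqref{eq:phi} holds. Otherwise let $\Gamma=\Phi/\{2(C-c)\}$. Both $\Gamma$ and $V-\Gamma$ are convex, since
\[
\Gamma''=\frac{1-cV''}{C-c}\ge0,\qquad (V-\Gamma)''=\frac{CV''-1}{C-c}\ge0 .
\]
Consider
\[
H(z)=\E e^{\Gamma(\eps)-\Gamma(\eps+z)}=\int\exp\{-(V-\Gamma)(x)-\Gamma(x+z)\}\,dx .
\]
Because $\Gamma'$ has at most linear growth, $H$ is finite and may be differentiated under the integral. The last integrand is log-concave in $(x,z)$. Marginals of log-concave functions are log-concave \citep{prekopa1973}, so $\log H$ is concave. Moreover $H(0)=1$ and $H'(0)=-\E\Gamma'(\eps)=0$. Hence $H\le1$ everywhere. Now \eqref{eq:dv} with $Z=(U,W)$ gives
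\[
\E\{\Gamma(\eps)-\Gamma(\eps+D)\}\le J_2+\E\log H(D)\le I(Y;W),
\]
which is \eqref{eq:phi}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $(c_j,C_j)$ be weakly increasing brackets. By Proposition~\ref{prop:brackets}, $c_j\le C_j$. On every edge $i\to j$ we also have $r(\mu_j)\ge c_j\ge C_i>0$, so \eqref{eq:positive} holds. For any ordering $\sigma$, Lemmas~\ref{lem:node} and~\ref{lem:balance} give
\begin{equation}\label{eq:sum}
\tr(\Omega_\sigma)-\tr(\Omega^*)\ge2\sum_j(c_ju_j-C_jv_j)\ge0,
\end{equation}
and all terms are finite. This proves the first assertion.

Now let the model be minimal and let $\sigma\notin[\sigma^*]$. Take $k$ as in Lemma~\ref{lem:minimal}(b). Then $v_k=0$, and $\Var(F_k\mid X_{P_k})>0$ with positive probability. Applying the strict form of Lemma~\ref{lem:channel} conditionally on $X_{P_k}$ gives
\[
\omega_k^\sigma-\omega_k=\E\,\Var(F_k\mid X_{P_k})>2c_k\,I(F_k;X_k\mid X_{P_k})=2c_ku_k .
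\]
The first inequality in \eqref{eq:sum} is therefore strict, and $\sigma$ is not a minimum-trace permutation. Lemma~\ref{lem:minimal}(c) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

If (i) holds, give each node of a model built on $(G,\mu)$ the bracket of its label. Theorem~\ref{thm:main} then yields (ii). For the converse we use Shannon's two coding theorems in the following form.

\begin{lemma}[Coding theorems]\label{lem:coding}
Let $(\eps,U,W)$ be a test in which $W$ takes values in a finite set $\mathcal W$.
\begin{enumerate}
\item[(a)] Let $R>I(Y;W)$ and $\eta>0$. For all large $n$, there are measurable maps $e:\mathbb R^n\to[\lceil e^{nR}\rceil]$ and $w:[\lceil e^{nR}\rceil]\to\mathcal W^n$ such that a vector $\mathbf Y$ of $n$ independent copies of $Y$ satisfies
\[
\E\|\mathbf Y-w(e(\mathbf Y))\|^2\le n\{\E(Y-W)^2+\eta\}.
\]
\item[(b)] Let $0<R<I(U;Y)$. Draw a codebook of $\lceil e^{nR}\rceil$ vectors in $\mathbb R^n$, all of whose entries are independent copies of $U$. Observe the $m$th vector plus $n$ independent errors with law $\mu$. Some measurable function of the observation and the codebook equals $m$ with probability tending to one, uniformly in $m$. The probability includes the draw of the codebook.
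\end{enumerate}
\end{lemma}
\begin{proof}
For finite alphabets, (a) is Theorem~10.2.1 of \citet{cover2006}, and (b) is the random coding bound proving their Theorem~7.7.1. For (a) in general, encode a finitely valued function $Y'$ of $Y$ that is close to $Y$ in $L^2$. Then $I(Y';W)\le I(Y;W)$, and the triangle inequality controls the squared error. For (b), choose finitely valued functions $U'$ of $U$ and $Y'$ of $Y$ with $I(U';Y')>R$. Decode from these functions of the codebook and the observation.
\end{proof}

Assume that (i) fails. For a test of a law with variance $\omega$, write
\[
\delta=\E(Y-W)^2-\omega,\qquad\kappa=I(U;Y),\qquad\rho=I(Y;W).
\]
A \emph{chain} ending at $j$ consists of a directed path $j_1\to\dots\to j_\ell=j$ in $G$, tests $(\eps_a,U_a,W_a)$ for the laws $\mu_{j_a}$, and weights $\alpha_a>0$. We require that $U_1$ be constant, that every $W_a$ be finitely valued, and that
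\begin{equation}\label{eq:rates}
\alpha_a\rho_a<\alpha_{a+1}\kappa_{a+1}\qquad(1\le a<\ell).
\end{equation}
Its \emph{excess} is $\Delta=\sum_a\alpha_a\delta_a$, and its \emph{output rate} is $Q=\alpha_\ell\rho_\ell$. We first find a chain with $\Delta<0$ and $W_\ell$ constant, and then turn it into a model.

\medskip\noindent
\emph{Step 1: extending a chain.} Suppose that a chain ending at $i$ satisfies $\Delta+2\lambda'Q<0$ for some $\lambda'>0$, and that $i\to j$ in $G$. Suppose also that a test for $\mu_j$ has $W$ finitely valued, $0<\kappa<\infty$, and
\begin{equation}\label{eq:extend}
\delta+2\lambda\rho<2\lambda'\kappa
\end{equation}
for some $\lambda\ge0$. Choose $\alpha>Q/\kappa$ so close to $Q/\kappa$ that $\Delta+2\lambda'\alpha\kappa<0$, and append the test with weight $\alpha$. The result is a chain ending at $j$. Its excess $\Delta'$ and output rate $Q'$ satisfy
\[
\Delta'+2\lambda Q'=\Delta+\alpha(\delta+2\lambda\rho)<\Delta+2\lambda'\alpha\kappa<0 .
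\]

\medskip\noindent
\emph{Step 2: a chain with negative excess.} Visit the nodes of $G$ in a causal ordering. At node $j$, let $c_j$ be the largest $C_i$ over the parents $i$ of $j$, with $c_j=0$ at a source. If $c_j>r(\mu_j)$, stop. Otherwise let $C_j$ be the infimum of those $C$ for which $(c_j,C)$ is a bracket of $\mu_j$. By Proposition~\ref{prop:brackets}, this set contains $\infty$ and is bounded below by $\omega_j>0$. It contains its infimum, since \eqref{eq:bracket} passes to decreasing limits in $C$. A run that never stops would produce weakly increasing brackets. Hence the procedure stops at some node $j^*$.

We claim that for every $j$ visited before $j^*$ and every $0<\lambda<C_j$, some chain ending at $j$ satisfies $\Delta+2\lambda Q<0$. We argue by induction along the visiting order.

If $c_j=0$, then $C_j=s(\mu_j)$, and Lemma~\ref{lem:binary}(b) supplies a chain of length one. Suppose that $c_j>0$. Since $(c_j,\lambda)$ is not a bracket, some test has $\delta+2\lambda\rho<2c_j\kappa$. Here $\kappa<\infty$ by Lemma~\ref{lem:channel}. Replace $W$ by a finitely valued function of $W$ that is close to it in $L^2$. This does not increase $\rho$, and it preserves the strict inequality. If $\kappa=0$, then $U=\E(Y\mid U)$ is constant, and the test is itself the required chain. If $\kappa>0$, choose a parent $i$ with $C_i=c_j$ and a number $0<\lambda'<c_j$ for which \eqref{eq:extend} holds. Step~1, applied to the chain for $(i,\lambda')$, proves the claim.

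The node $j^*$ has a parent $i$ with $C_i>r(\mu_{j^*})$. Choose $\lambda'$ strictly between these two values. Lemma~\ref{lem:binary}(a) gives a two-valued $U$ with $\Var(U)<2\lambda'\kappa$, and so $0<\kappa\le\log2$. With $W=\E U$ we have $\delta=\Var(U)$ and $\rho=0$, so \eqref{eq:extend} holds with $\lambda=0$. Step~1 now yields a chain with $\Delta<0$ and $W_\ell$ constant.

\medskip\noindent
\emph{Step 3: the model.} Fix $\eta>0$ with $\Delta+\eta\sum_a\alpha_a<0$. By \eqref{eq:rates}, we can choose $R_a>\rho_a$ and $R'_{a+1}<\kappa_{a+1}$ with $\alpha_aR_a<\alpha_{a+1}R'_{a+1}$ for all $a<\ell$. For large $n$, form $\ell$ layers. Layer $a$ has $n_a=\lfloor\alpha_an\rfloor$ nodes, each labeled $j_a$, and each node of layer $a$ is a parent of each node of layer $a+1$.

For $a<\ell$, let $(e_a,w_a)$ be the maps of Lemma~\ref{lem:coding}(a) for test $a$, with length $n_a$ and rate $R_a$. Independently for each $a<\ell$, draw a codebook $\mathbf u_{a+1}(\cdot)$ as in Lemma~\ref{lem:coding}(b) for test $a+1$, with length $n_{a+1}$ and rate $R'_{a+1}$. For large $n$, this codebook has a vector for every value of $e_a$. Define the layers by
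\[
\mathbf X_1=U_1\mathbf 1+\boldsymbol\eps_1,\qquad M_a=e_a(\mathbf X_a),\qquad
\mathbf X_{a+1}=\mathbf u_{a+1}(M_a)+\boldsymbol\eps_{a+1},
\]
where all errors are independent and those of layer $a$ have law $\mu_{j_a}$. For fixed codebooks, this is a model built on $(G,\mu)$. Each of its mechanisms takes finitely many values, and $\tr(\Omega^*)=\sum_an_a\omega_{j_a}$.

Let $\sigma$ list the layers in the order $\ell,\ell-1,\dots,1$. Predict every node of layer $\ell$ by the constant $W_\ell$. For $a<\ell$, decode an estimate $\hat M_a$ of $M_a$ from $\mathbf X_{a+1}$, using an arbitrary valid index if the decoded value is out of range. Predict $\mathbf X_a$ by $w_a(\hat M_a)$. Each prediction uses only predecessors under $\sigma$. For fixed codebooks, the total mean squared prediction error is therefore an upper bound on $\tr(\Omega_\sigma)$.

Now average over the codebooks. The codebook and errors of layer $a+1$ are independent of $M_a$. It follows that the entries $X_{a,k}$ of each $\mathbf X_a$ are independent copies of $Y_a$, and that $\Pr(\hat M_a\ne M_a)\to0$. Let $\bar w$ bound the absolute values of all the $W_a$. For $a<\ell$,
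\[
\E\|\mathbf X_a-w_a(\hat M_a)\|^2\le n_a(\omega_{j_a}+\delta_a+\eta)
+\sum_{k=1}^{n_a}\E\big[(|X_{a,k}|+\bar w)^2\,\mathbf 1\{\hat M_a\ne M_a\}\big].
\]
The variables $(|X_{a,k}|+\bar w)^2$ share one integrable law that does not depend on $n$. Thus the last sum is $o(n)$. Layer $\ell$ contributes exactly $n_\ell(\omega_{j_\ell}+\delta_\ell)$. The averaged prediction error is therefore at most
\[
\tr(\Omega^*)+n\Big(\Delta+\eta\sum_a\alpha_a\Big)+o(n),
\]
which is less than $\tr(\Omega^*)$ for large $n$. Hence some realization of the codebooks gives $\tr(\Omega_\sigma)<\tr(\Omega^*)$.

Finally, as long as some $F_j$ is almost surely a function of fewer parents, replace its mechanism by a bounded version of that function and delete the unused edges. This changes neither the law of $X$ nor $\Omega^*$, and it ends in a minimal model built on $(G,\mu)$. The true DAG of that model does not minimize $L$, so (ii) fails. \qed

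\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Gaussian errors satisfy \eqref{eq:positive}. An ancestral set that misses a parent of $k$ also misses $k$, so $b_k>0$ by Lemma~\ref{lem:minimal}(a). Fix $\sigma\notin[\sigma^*]$. By \eqref{eq:uv} and the maximum entropy property of the Gaussian law,
\[
2(u_j-v_j)=2\{h(X_j\mid X_{P_j})-h(\eps_j)\}\le\log(\omega_j^\sigma/\omega_j).
\]
Lemma~\ref{lem:balance} with $c_j=C_j=\lambda_j$ then gives $\sum_j\lambda_j\log(\omega_j^\sigma/\omega_j)\ge0$. By the definition of $d$,
\[
\omega_j^\sigma-\omega_j=d(\lambda_j,\omega_j^\sigma)-d(\lambda_j,\omega_j)+\lambda_j\log(\omega_j^\sigma/\omega_j).
\]
Let $k$ be the node of Lemma~\ref{lem:minimal}(b). Summing over $j$ and using $d\ge0$, we obtain
\[
\tr(\Omega_\sigma)-\tr(\Omega^*)\ge d(\lambda_k,\omega_k^\sigma)-\sum_jd(\lambda_j,\omega_j).
\]
By the same lemma, $\omega_k^\sigma\ge\omega_k+b_k\ge\lambda_k$. Since $d(\lambda_k,\cdot)$ increases on $[\lambda_k,\infty)$, the right side is at least $\gamma$. If $\gamma>0$, uniqueness follows from Lemma~\ref{lem:minimal}(c).

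It remains to verify the bound on $b_k$ for a linear mechanism. Let $A$ be ancestral with $\PA_k\not\subseteq A$, and let $i$ be the last parent of $k$ outside $A$ in a causal ordering. The set $S=[p]\setminus(\DES_i\cup\{i\})$ contains $A$, $\PA_i$ and $\PA_k\setminus\{i\}$, and $\eps_i$ is independent of $X_S$. Hence $\E\,\Var(F_k\mid X_A)\ge\E\,\Var(F_k\mid X_S)=B_{ik}^2\omega_i$. \qed

\end{document}
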